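# The Limits of Rule Heads in Stream Reasoning with Dynamic Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point semantics of Antić (2020) for stream logic programs evaluates temporal operators over dynamic intervals. It requires rule heads to be *normal*, that is, free of $\neg,\to,\lor$ and $\Diamond$. We determine how far this requirement can be relaxed, with numbers written in unary and windows allowed to be unbounded in either direction. If $\Diamond$ alone is admitted, consistency of a head over a single atom becomes TOWER-complete, and there are consistent facts of size $2^{O(n^2)}$ all of whose answer streams are at least as long as a tower of $n$ twos. Neither negation nor disjunction is needed, and over fixed intervals the same heads have a polynomial time consistency test. This yields a full classification: consistency is in P for normal heads, NP-complete if only $\lor$ is added, and TOWER-complete for every other nonempty choice among the four connectives. We also show that two applications of Antić's partial model operator do not always produce a model of a consistent normal head, contrary to a theorem of that paper. If the head and its evaluation time mention $k\geq2$ time points, the exact worst-case number is $k+2$.

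## 1. Introduction

Stream reasoning is concerned with drawing conclusions from data that arrives over time. The language LARS (Beck et al., 2018) approaches this task by answer set programming. Its rules are built from formulas with *windows* $\boxplus$, which select a part of a stream, and the temporal operators $\Box$, $\Diamond$ and $@$. Programs are evaluated over an interval chosen in advance, and for a given interval the basic propositional reasoning problems are PSPACE-complete.

Antić (2020) replaced the fixed interval by the *support* of the current stream and gave a constructive fixed point semantics for the resulting programs. The construction rests on a *model operator*, which is meant to turn a consistent rule head into a model of that head. The operator is defined for *normal* heads only. This excludes, for instance, the head $\boxplus_{[0,5]}\Diamond a$, which asks for $a$ within five time points and is legal in LARS. It is natural to ask whether the construction extends to such heads, perhaps with a nondeterministic choice of witnesses.

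We show that no extension to $\Diamond$ has elementary complexity, provided windows may be unbounded in either direction, as they are in Antić's running example. Call a formula *conjunctive* if it is built from atoms by $\land,\Box,\Diamond,@$ and $\boxplus$. We prove that consistency of conjunctive formulas is TOWER-complete and that their smallest models can be non-elementarily long. Dynamic intervals are the cause, since under the fixed interval semantics the same problem is in P for unary numbers, even if the interval has to be found as well. The lower bound passes to $\neg$ and $\to$, whereas $\lor$ leads only to NP-completeness.

We also determine what normal heads require. Theorem 3.9 of Antić (2020) states that two applications of the partial model operator produce a model. We show that no constant number of applications suffices, and we replace the statement by a tight bound that does not depend on the data.

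The closest earlier lower bound is that of Stockmeyer (1974) for star-free expressions, or equivalently for interval logic with the *chop* operator (Halpern et al., 1983). Since $\Diamond(\boxplus_{[\infty,0]}\alpha\land\boxplus_{[0,\infty]}\beta)$ is a form of chop, a non-elementary bound is to be expected when negation is present. Stockmeyer's argument, however, depends on nested complementation, and weaker logics are often much easier. The logic of prefixes and suffixes without chop is EXPSPACE-complete over finite words (Della Monica et al., 2023), and linear temporal logic with monotone connectives is in P (Bauland et al., 2009). Closest in spirit is Hemaspaandra (2001), who showed that modal logic with only literals, $\land$, $\Box$ and $\Diamond$ is in P over linear frames but remains PSPACE-complete over frames with at most two successors.

We borrow Stockmeyer's nested counters and add two constructions. The first compares counters without negation, by looking both of them up in a sorted list placed between them. The second stores a word in the gaps of a stream, where the dynamic support makes disjunction definable.

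Section 2 fixes the language and treats fixed intervals. Section 3 gives the tight bound for the model operator. Sections 4 and 5 contain the two constructions, and Section 6 combines them in our Main Theorem 6.2.

## 2. Stream Logic Programs

Intervals are intervals of integers. The *hull* of a set is the least interval containing it. For a nonempty interval $J$, let $\pi_J$ map each integer to the nearest element of $J$. This map is monotone and does not increase distances, so
$$s\in[t-\ell,t+r]\quad\text{implies}\quad \pi_J(s)\in[\pi_J(t)-\ell,\ \pi_J(t)+r].\tag{1}$$

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. The class TOWER consists of the problems decidable in space $\mathrm{tow}(p(n))$ for some elementary function $p$. Hardness refers to elementary many-one reductions, and TOWER-hard problems have no elementary algorithm (Schmitz, 2016, Section 3.1).

### 2.1. Streams and Windows

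A *stream* is a sequence $\mathbf I=I_1I_2\ldots$ of subsets of a finite set of atoms. Inclusion and union are pointwise, and $\{a\}_t$ is the stream containing only $a$ at time point $t$. A point $t$ is *occupied* if $I_t\ne\emptyset$. We write $N(\mathbf I)$ for the set of occupied points and call $\mathbf I$ *finite* if this set is finite. The *support* $\operatorname{supp}\mathbf I$ is the hull of $N(\mathbf I)$. The restriction $\mathbf I|W$ agrees with $\mathbf I$ on $W$ and is empty elsewhere.

A *window* at $t$ is a restriction to $[t-\ell,t+r]$, where $\ell,r\in\mathbb N\cup\{\infty\}$.

**Remark 1.** The grammar of Antić (2020) carries the side condition $\ell\le r$, but the running example of that paper (Example 2.8) has $\boxplus_{[\infty,0]}$ in a rule head. We follow the example and drop the side condition. Our non-elementary bounds use such windows. The results of Section 3 hold under either reading.

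### 2.2. Syntax and Semantics

*Formulas* are given by
$$\alpha::=a\mid\alpha\land\alpha\mid\Box\alpha\mid @_c\alpha\mid\boxplus_{[\ell,r]}\alpha\mid\alpha\lor\alpha\mid\Diamond\alpha\mid\neg\alpha\mid\alpha\to\alpha,$$
where $a$ is an atom and $c\ge1$. For $X\subseteq\{\lor,\Diamond,\neg,\to\}$, an *$X$-formula* uses, of these four connectives, only those in $X$. The $\emptyset$-formulas are the *normal* formulas, and the $\{\Diamond\}$-formulas are the *conjunctive* ones. We write $K(\alpha,t)$ for the set consisting of $t$ and all $c$ such that $@_c$ occurs in $\alpha$.

> Throughout, numbers are written in unary and there is no background data.

The Boolean connectives have their usual meaning, and:

1. $\mathbf I,t\models a$ if $a\in I_t$;
2. $\mathbf I,t\models\Box\alpha$ if $\mathbf I,s\models\alpha$ for all $s\in\operatorname{supp}\mathbf I$;
3. $\mathbf I,t\models\Diamond\alpha$ if $\mathbf I,s\models\alpha$ for some $s\in\operatorname{supp}\mathbf I$;
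4. $\mathbf I,t\models @_c\alpha$ if $\mathbf I,c\models\alpha$;
5. $\mathbf I,t\models\boxplus_{[\ell,r]}\alpha$ if $\mathbf I|[t-\ell,t+r],\,t\models\alpha$.

If $\mathbf I,t\models\alpha$, then $\mathbf I$ is a *$t$-model* of $\alpha$, and $\alpha$ is *$t$-consistent*.

A *program* is a finite set of rules, each with a head formula and a body formula. Its $t$-models for a *data stream* $\mathbf D$ are the streams $\mathbf I\supseteq\mathbf D$ that satisfy at $t$ the head of every rule whose body they satisfy at $t$. We call $\mathbf I$ a *$t$-answer stream* if it is a minimal $t$-model for $\mathbf D$ of the rules whose bodies hold in $\mathbf I$ at $t$. A *fact* is a rule with the always true body $\top$. For $\mathbf D=\emptyset$, the $t$-answer streams of a set of facts are thus the minimal $t$-models of their conjunction.

**Example 2.1.** The normal formula
$$\mathsf{emp}=\boxplus_{[0,0]}\Box(@_1a\land @_2a)$$
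holds at $t$ if, and only if, $t$ is unoccupied. Indeed, $@_1a\land @_2a$ is false in every window consisting of one point, so the box can hold only vacuously.

**Remark 2.** For a finite stream $\mathbf I$, one can decide $\mathbf I,t\models\alpha$ in polynomial time. Let $m$ bound $N(\mathbf I)\cup K(\alpha,t)$, and tabulate whether $\mathbf I|W,s\models\beta$ for all subformulas $\beta$, intervals $W\subseteq[1,m]$ and points $s\le m$. The same method applies to the fixed interval semantics and to the operator $\mathrm M$ below.

### 2.3. Fixed Intervals

We use the semantics of Beck et al. (2018) in the form given by Antić (2020, Section 2.3). A finite interval $T\ni t$ is fixed, $\Box$ and $\Diamond$ range over $T$, and $@_c$ additionally requires $c\in T$. Models in this sense are called *$(t,T)$-models*.

**Proposition 2.2.** *It is decidable in polynomial time whether a conjunctive formula $\alpha$ has a $(t,T)$-model for some $T$.*

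*Proof.* Let $T_0$ be the hull of $K(\alpha,t)$, let $\pi=\pi_{T_0}$, and let $\mathbf F$ contain all atoms at all points of $T_0$. It suffices to show that if $\alpha$ has a $(t,T)$-model $\mathbf I$, then $\mathbf F$ is a $(t,T_0)$-model.

Since $\alpha$ is conjunctive and $T\neq\emptyset$, each subformula holds somewhere in some restriction of $\mathbf I$. Hence $T_0\subseteq T$. For subformulas $\beta$, points $s\in T$, and intervals with $\pi(W)\subseteq W'$, we claim that
$$\mathbf I|W,T,s\models\beta\quad\text{implies}\quad\mathbf F|W',T_0,\pi(s)\models\beta.$$
We argue by induction on $\beta$. For an atom we have $s\in W$, so $\pi(s)\in W'\cap T_0$. Conjunction is immediate. For $\Diamond$, apply $\pi$ to the witness. For $\Box$ and $@$, use that $\pi$ fixes $T_0\subseteq T$. For windows, use (1). Now take $W=W'=[1,\infty)$. ∎

## 3. The Model Operator

In this section we determine how often the partial model operator of Antić (2020, Definition 3.1) has to be applied.

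**Definition 3.1.** For normal formulas, let
$$\begin{aligned}
\mathrm M_{\mathbf I,t}(a)&=\{a\}_t, & \mathrm M_{\mathbf I,t}(\alpha\land\beta)&=\mathrm M_{\mathbf I,t}(\alpha)\cup\mathrm M_{\mathbf I,t}(\beta),\\
\mathrm M_{\mathbf I,t}(@_c\alpha)&=\mathrm M_{\mathbf I,c}(\alpha), & \mathrm M_{\mathbf I,t}(\Box\alpha)&=\textstyle\bigcup_{s\in\operatorname{supp}\mathbf I}\mathrm M_{\mathbf I,s}(\alpha),
\end{aligned}$$
and $\mathrm M_{\mathbf I,t}(\boxplus_{[\ell,r]}\alpha)=\mathrm M_{\mathbf I|[t-\ell,t+r],t}(\alpha)$. Given $\alpha$, $t$ and $\mathbf D$, the *iterates* are
$$\mathbf M^0=\mathbf D,\qquad\mathbf M^{j+1}=\mathbf D\cup\mathrm M_{\mathbf M^j,t}(\alpha).$$

For $\mathbf D=\emptyset$, the stream $\mathbf M^2$ is the value $\mathrm{MM}_{\emptyset,t}(\alpha)$ of Antić's model operator. According to Theorem 3.9 of that paper, it is a $t$-model of every $t$-consistent normal $\alpha$. The next example refutes this.

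**Example 3.2.** Let $t=1$, $\mathbf D=\emptyset$ and $\alpha=a\land @_3a\land\Box a\land\Box\boxplus_{[0,0]}\Box b$. The last conjunct says that $b$ holds at every occupied point. We obtain
$$\mathbf M^1=\{a\}_1\{a\}_3,\qquad \mathbf M^2=\{a,b\}_1\{a\}_2\{a,b\}_3,\qquad \mathbf M^3=\{a,b\}_1\{a,b\}_2\{a,b\}_3.$$
Here $\mathbf M^3$ is a model and $\mathbf M^2$ is not. The published proof fails at its Proposition 3.6, because streams with equal supports can have windows with different supports.

A *branch* of a normal formula is a path from the root of its syntax tree to a leaf, with conjunctions omitted. It has the form $o_1\ldots o_m\,p$, where the $o_i$ are unary operators and $p$ is an atom. A *run* of the branch on a set $N$ of time points is a sequence $(W_i,t_i)_{0\le i\le m}$. It starts with $([1,\infty),t)$, and step $i$ changes one component:

- if $o_i=@_c$, then $t_i=c$;
- if $o_i=\boxplus_{[\ell,r]}$, then $W_i=W_{i-1}\cap[t_{i-1}-\ell,t_{i-1}+r]$;
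- if $o_i=\Box$, then $t_i$ is any point of the hull of $N\cap W_{i-1}$.

The run *produces* $p$ at $t_m$, and it is *safe* if $t_m\in W_m$. A run on $N$ is also a run on every superset of $N$.

**Lemma 3.3.** *For normal $\alpha$, the stream $\mathrm M_{\mathbf I,t}(\alpha)$ consists of what the runs on $N(\mathbf I)$ produce. Moreover, $\mathbf I,t\models\alpha$ if, and only if, all these runs are safe and $\mathrm M_{\mathbf I,t}(\alpha)\subseteq\mathbf I$.*

*Proof.* Both the definition of $\mathrm M$ and that of $\models$ unfold along the runs. At the end of a run, the first contributes $\{p\}_{t_m}$ and the second requires $\mathbf I|W_m,t_m\models p$. ∎

**Theorem 3.4.** *Let $\alpha$ be normal and $k=|K(\alpha,t)|$, and let $\mathbf D$ be a finite or infinite stream. If $\alpha$ has a $t$-model containing $\mathbf D$, then $\mathbf M^{k+2}$ is the least such model. For every $k\ge2$ the number $k+2$ is optimal, already for $\mathbf D=\emptyset$.*

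*Proof.* Write $K=K(\alpha,t)$ and $N_j=N(\mathbf M^j)$. By Lemma 3.3 and induction, the iterates increase and lie in every $t$-model containing $\mathbf D$. In particular, every run on any $N_j$ is safe. We claim that
$$N_j\cap K=N_{j+1}\cap K\quad\text{implies}\quad N_{j+1}=N_{j+2}.\tag{2}$$
Assume the premise, and suppose that $s\in N_{j+2}\setminus N_{j+1}$. Let $u<s$ and $v>s$ be the nearest points of $N_{j+1}$ on either side, where they exist.

We first show that $u\in N_j$. Otherwise $u\notin K$, and $u$ is produced by a run on $N_j$ whose last operator other than a window is a box. This box picks $u$ from the hull of a subset of $N_j$. As $u\notin N_j$, it can pick $u+1$ as well, so $u+1\in N_{j+1}$. This contradicts the choice of $u$ and $s$. Symmetrically, $v\in N_j$.

Let $J$ be the interval from $u$ to $v$, unbounded on a side where the endpoint does not exist, and let $\pi=\pi_J$. Take a run $(W_i,t_i)$ on $N_{j+1}$ that ends at $s$. It is safe, so every $W_i$ contains $s$. Define $(W'_i,t'_i)$ along the same branch by choosing $t_i'=\pi(t_i)$ at each box. By induction and (1),
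$$t_i'\in\{t_i,\pi(t_i)\}\qquad\text{and}\qquad W_i\cap J\subseteq W'_i.$$
We check that each choice at a box is permitted on $N_j$.

- If $t_i\le u$, then $u\in[t_i,s]\subseteq W_{i-1}$, so $t'_i=u\in N_j\cap W'_{i-1}$. The case $t_i\ge v$ is symmetric.
- Otherwise no point of $N_{j+1}$ lies between $t_i$ and $s$, both included. Since $t_i$ is in the hull of $N_{j+1}\cap W_{i-1}$, both $u$ and $v$ exist and lie in $W_{i-1}$. So $t'_i=t_i$ is in the hull of $N_j\cap W'_{i-1}$.

We have obtained a run on $N_j$ ending at $s=\pi(s)$. Thus $s\in N_{j+1}$, a contradiction, and (2) is proved.

The premise of (2) holds for some $j\le k$. Each iterate is determined by the occupied points of the preceding one, so $\mathbf M^{j+2}=\mathbf M^{j+3}$, and hence $\mathbf M^{k+2}=\mathbf M^{k+3}$. By Lemma 3.3 this stream is a model, and we have seen that it lies in every model containing $\mathbf D$.

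For optimality, take $t=1$, $\mathbf D=\emptyset$ and
$$a\land\Box a\land\Box\boxplus_{[0,0]}\Box b\land\bigwedge_{i=1}^{k-1}@_{2i-1}\boxplus_{[0,2]}\Box @_{2i+1}a.$$
Here $K=\{1,3,\ldots,2k-1\}$, and putting $a$ and $b$ everywhere on $[1,2k-1]$ gives a model. By induction, $N_j=[1,2j-3]\cup\{2j-1\}$ for $1\le j\le k$, and $N_{k+1}=[1,2k-1]$. In $\mathbf M^{j+1}$, the atom $b$ holds exactly on $N_j$. So each of $\mathbf M^1,\ldots,\mathbf M^{k+1}$ has an occupied point without $b$ and is not a model. ∎

## 4. Counting without Negation

We now turn to the non-elementary bound. This section proves it for a negation-free logic of finite words that still has disjunction.

### 4.1. Positive Interval Formulas

Let $\Lambda$ be an alphabet with at least two letters. *Positive interval formulas* are given by
$$\theta::=c\mid\mathsf{true}\mid\mathsf{step}\mid\theta\land\theta\mid\theta\lor\theta\mid\theta;\theta\mid[B]\theta\mid[E]\theta\qquad(c\in\Lambda).$$
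They are evaluated in nonempty words $w=c_1\ldots c_m$:

- $c$ holds if $w$ is the one-letter word $c$, $\mathsf{true}$ always holds, and $\mathsf{step}$ holds if $m\le2$;
- the chop $\theta;\eta$ holds if, for some $i$, $\theta$ holds in $c_1\ldots c_i$ and $\eta$ holds in $c_i\ldots c_m$;
- $[B]\theta$ (resp., $[E]\theta$) holds if $\theta$ holds in all nonempty prefixes (resp., suffixes) of $w$, including $w$.

A set $S\subseteq\Lambda$ stands for the disjunction of its letters, and $\overline S=\Lambda\setminus S$. An empty disjunction is read as $c\land d$ with $c\neq d$. We abbreviate
$$\mathsf{first}(S)=S;\mathsf{true},\qquad\mathsf{last}(S)=\mathsf{true};S,\qquad\mathsf{has}(S)=\mathsf{true};S;\mathsf{true},\qquad\mathsf{no}(S)=[B]\mathsf{last}(\overline S).$$
For disjoint $S$ and $S'$, the formula $S\cdot S'=S;\mathsf{step};S'$ holds exactly in the two-letter words of $SS'$.

### 4.2. Cells, Rows and Comparators

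Fix a deterministic Turing machine $Z$ with one tape, infinite to the right. Its configurations are written as words over an alphabet $\Gamma\supseteq\{0,1\}$, with one letter per tape square. The successor of a configuration has the same length, and is undefined if the head would leave the word. Let $x$ be an input, let $n>|x|$, and put $m_k=\mathrm{tow}(k)$.

A *name* is a pair $\nu=(j,s)$ with $0\le j\le n$, $s\in\{\mathsf L,\mathsf R\}^*$ and $|s|\le j$. Its *root* is $j$ and its *level* is $j-|s|$. The names $\nu\mathsf L$ and $\nu\mathsf R$ arise by appending a letter to $s$. A name *extends* $\nu$ if it arises by appending zero or more letters.

**Definition 4.1.** We define three kinds of words by simultaneous induction.

1. A *$0$-cell* is $\langle_0\,\rangle_0$, and a *$0$-row* is a single $0$-cell.
2. For $1\le k\le n+1$, a *$k$-cell* is $\langle_k\,R\,\rangle_k$, where $R$ is a $(k-1)$-row. A *$k$-row* is a nonempty sequence of $k$-cells with a $(k-1,\varepsilon)$-comparator between any two consecutive cells.
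3. If $\nu$ has level $0$, the only *$\nu$-comparator* is the empty word. If $\nu$ has level $k\ge1$, a $\nu$-comparator is $G\,[_\nu\,R\,]_\nu\,G'$. Here $G$ is a $\nu\mathsf L$-comparator, $G'$ is a $\nu\mathsf R$-comparator, and $R$ is a $k$-row, called the *ruler*.

For $k\le n$, each $k$-cell also carries a *symbol* in $\Gamma$ and a *promise* in $\Gamma\cup\{*\}$. This label is written on both of its brackets. For $k\geq1$, the symbols and the promises of the cells of the row inside a $k$-cell form two words, the *content* and the *forecast* of that $k$-cell.

Induction on $k$ gives two facts.

- **(S1)** Neither a $k$-row nor a comparator of level $k$ contains angle brackets of index above $k$. Hence the angle brackets of index $k$ in a $k$-row are those of its own cells.
- **(S2)** The square brackets in a $k$-row have roots below $k$. Hence a $\nu$-comparator contains exactly one pair of square brackets for each name of positive level extending $\nu$.

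**Definition 4.2.** A word is *well-formed* if it is an $(n+1)$-row with the following properties.

- **(W1)** The cells of every ruler have symbol $0$ and promise $*$.
- **(W2)** In every $k$-row with $1\le k\le n$, the contents are binary words, with the least significant digit first. The first content is in $0^+$. The last cell has content in $1^+$ and forecast in $\{*\}^+$. Every other cell has a content outside $1^+$, and its forecast is the binary successor of that content.
- **(W3)** In the $(n+1)$-row, the contents are configurations. The first is the initial configuration on $x$, padded with blanks. The last cell has an accepting content and forecast in $\{*\}^+$. The forecast of every other cell is the successor of its content.

These conditions do not compare different cells, so a small automaton can check them.

**Lemma 4.3.** *A finite automaton accepting the well-formed words can be constructed in time $2^{O(n^2)}$.*

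*Proof.* The automaton stores the stack of cells, rows and comparators that are currently open. This stack has height $O(n)$. An entry consists of an index or a name, a label, and the position reached in the relevant clause of Definition 4.1. For a row, it also holds the state of a test for (W2) or (W3). This test reads content and forecast synchronously, one pair of letters at a time, so $O(n)$ states suffice for the fixed machine $Z$. There are thus $2^{O(n)}$ possible entries. ∎

A $0$-cell has *value* $0$. For $1\le k\le n$, the *value* of a $k$-cell is the number denoted by its content. A $k$-row with $k\le n$ is *complete* if its cells have the values $0,1,\ldots,m_k-1$ in this order. A $k$-row with $k\ge1$ is *faithful* if the forecast of each cell but the last equals the content of the next cell.

All $0$-rows are complete. If all $k$-rows are complete, the contents of $(k+1)$-cells have length $m_k$. So (W2) gives, for $k<n$:

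- **(S3)** If all $k$-rows of a well-formed word are complete and all its $(k+1)$-rows are faithful, then all its $(k+1)$-rows are complete.

Let $\Lambda$ consist of the pairs of a transition of the automaton and a parity bit. A bracket will also denote the set of letters of $\Lambda$ whose transition reads that bracket, with any label. A superscript $b$ restricts the set to brackets with symbol $b$. Define
$$\mathsf{Run}=\mathsf{first}(\mathit{Init})\land\mathsf{last}(\mathit{Fin})\land[B]\Big(\Lambda\lor\bigvee_{(c,d)}\mathsf{true};(c\cdot d)\Big).$$
Here $\mathit{Init}$ contains the transitions leaving an initial state and $\mathit{Fin}$ those entering a final state. The pair $(c,d)$ ranges over consecutive transitions with different parities. The models of $\mathsf{Run}$ are the accepting runs with alternating parities, and we identify each of them with the well-formed word it reads.

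### 4.3. Comparing Cells

Two cells have different values if *some* pair of corresponding digits differs, and chop can say this. The usual definition of equality negates that statement. We avoid the negation by consulting a ruler.

**Example 4.4.** Suppose that a ruler with the values $0,1,2,3$ lies between a cell of value $u$ and a cell of value $v$. Pick the ruler cell of value $i$. All ruler cells to its left differ from $u$ exactly if $i\le u$, and this is a statement about all prefixes. All ruler cells to its right differ from $v$ exactly if $v\le i$, and this is a statement about all suffixes. So a suitable $i$ exists exactly if $v\le u$. The same test with complemented digits expresses $u\le v$.

For a name $\nu$ of level $0$, let $\mathsf{Eq}_\nu=\mathsf{true}$. For $\nu$ of level $k\ge1$, $\mu\in\{\nu\mathsf L,\nu\mathsf R\}$ and $\sigma\in\{0,1\}$, let
$$\begin{aligned}
\mathsf{Diff}^\sigma_\mu&=\bigvee_{b,b'\in\{0,1\},\ b\oplus b'\ne\sigma}\mathsf{no}(\rangle_k)\,;\big(\mathsf{first}(\langle_{k-1}^{b})\land\mathsf{Eq}_\mu\land\mathsf{last}(\rangle_{k-1}^{b'})\big);\,\mathsf{no}(\langle_k),\\
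\mathsf{Left}^\sigma_\nu&=\mathsf{has}([_\nu)\land[B]\big(\mathsf{no}([_\nu)\lor\mathsf{last}(\overline{\rangle_k})\lor\mathsf{Diff}^\sigma_{\nu\mathsf L}\big),\\
\mathsf{Right}^\sigma_\nu&=\mathsf{has}(]_\nu)\land[E]\big(\mathsf{no}(]_\nu)\lor\mathsf{first}(\overline{\langle_k})\lor\mathsf{Diff}^\sigma_{\nu\mathsf R}\big),\\
\mathsf{Eq}_\nu&=\bigwedge_{\sigma\in\{0,1\}}\Big(\mathsf{Left}^\sigma_\nu\,;\big(\langle_k\cdot\overline{\langle_k}\,\big);\,\mathsf{Right}^\sigma_\nu\Big).
\end{aligned}$$

Let $\nu$ have level $k$. A factor of a well-formed word is a *$\nu$-frame* if:

- it begins with a $k$-cell and ends with another $k$-cell;
- a $\nu$-comparator lies between these two cells;
- outside this comparator, the factor has no square bracket whose name extends $\nu$.

**Lemma 4.5.** *Let $\nu$ have level $k$, and let $w$ be a well-formed word whose $j$-rows are complete for all $j\le k$. Then $\mathsf{Eq}_\nu$ holds in a $\nu$-frame of $w$ if, and only if, the first and the last $k$-cell of the frame have the same value.*

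*Proof.* We use induction on $k$. All $0$-cells have value $0$, so let $k\ge1$. For $0\le u<m_k$, write $u^0=u$ and $u^1=m_k-1-u$. Thus $u^1$ arises from $u$ by complementing its $m_{k-1}$ digits.

First consider a factor that begins with a $k$-cell $C$ of value $u$ and ends with another $k$-cell $C'$ of value $v$. Suppose that a $\mu$-comparator lies between them, and that names extending $\mu$ occur nowhere else in the factor. We claim that
$$\mathsf{Diff}^\sigma_\mu\text{ holds in this factor}\iff v\ne u^\sigma.\tag{3}$$
The two outer parts of the chop force the middle part to begin in $C$ and to end in $C'$. By (S1), the middle part then runs from a cell of the row inside $C$ to a cell of the row inside $C'$. Every such pair of cells can be chosen, and each gives a $\mu$-frame. By induction, $\mathsf{Eq}_\mu$ says that the two cells have the same value. As $(k-1)$-rows are complete, this means that they have the same position in their rows. So $\mathsf{Diff}^\sigma_\mu$ says that $u$ and $v$ have digits $b,b'$ with $b\oplus b'\ne\sigma$ at some common position. This is (3).

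Now take a $\nu$-frame whose outer cells have the values $u$ and $v$, and consider the conjunct of $\mathsf{Eq}_\nu$ for $\sigma$. The frame contains $[_\nu$ and $]_\nu$ exactly once. The two $\mathsf{has}$ conditions therefore force the middle part of the chop to consist of the first two letters of a ruler cell, and every ruler cell can be chosen. Let $i$ be the value of the chosen cell.

The formula $\mathsf{Left}^\sigma_\nu$ requires $\mathsf{Diff}^\sigma_{\nu\mathsf L}$ exactly in those prefixes that end with an earlier ruler cell. By (S2), equivalence (3) applies to them. Since the ruler is complete, the requirement is $u^\sigma\notin[0,i-1]$, that is, $i\le u^\sigma$.

Likewise, $\mathsf{Right}^\sigma_\nu$ requires $\mathsf{Diff}^\sigma_{\nu\mathsf R}$ exactly in those suffixes that begin with a later ruler cell. The requirement is $v^\sigma\notin[i+1,m_k-1]$, that is, $v^\sigma\le i$.

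The conjunct for $\sigma$ thus holds if, and only if, $v^\sigma\le u^\sigma$. The two conjuncts together say $u=v$. ∎

### 4.4. The Reduction

For $k\le n$ and $b\in\Gamma$, let $P_k^b$ be the set of brackets $\langle_k$ with promise $b$, and let $P_k=\bigcup_{b\in\Gamma}P_k^b$. Define
$$\begin{aligned}
\mathsf{Next}_k&=\mathsf{no}(\langle_{k+1})\,;\mathsf{step}\,;\langle_{k+1}\,;\mathsf{no}(\rangle_{k+1}),\\
\mathsf{Keep}_k&=[E]\Big(\mathsf{first}(\overline{P_k})\lor\bigvee_{b\in\Gamma}\big(\mathsf{first}(P_k^b)\land\mathsf{Next}_k\land\mathsf{Eq}_{(k,\varepsilon)}\land\mathsf{last}(\rangle_k^b)\big);\mathsf{true}\Big).
\end{aligned}$$

**Lemma 4.6.** *Let $k\le n$, and let $w$ be a well-formed word whose $j$-rows are complete for all $j\le k$. Then $\mathsf{Keep}_k$ holds in $w$ if, and only if, all $(k+1)$-rows of $w$ are faithful.*

*Proof.* By (W1)–(W3), the $k$-cells with a promise other than $*$ are exactly those inside a $(k+1)$-cell $C$ that is not last in its row. Let $C'$ be the cell following $C$.

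Consider a factor beginning with a $k$-cell of $C$. By (S1), $\mathsf{Next}_k\land\mathsf{last}(\rangle_k^b)$ says that the factor ends with a $k$-cell of $C'$ with symbol $b$. By (S2), such a factor is a $(k,\varepsilon)$-frame. By Lemma 4.5 and completeness, $\mathsf{Eq}_{(k,\varepsilon)}$ then says that the two $k$-cells have the same position in their rows. Thus $\mathsf{Keep}_k$ says that the forecast of $C$ and the content of $C'$ agree at every position. Both have length $m_k$. ∎

**Theorem 4.7.** *Satisfiability of positive interval formulas is TOWER-hard. Moreover, for each $n\geq1$ there is a satisfiable such formula all of whose models have length at least $\mathrm{tow}(n)$, where formula and alphabet have size $2^{O(n^2)}$.*

*Proof.* Let $\theta=\mathsf{Run}\land\bigwedge_{k\le n}\mathsf{Keep}_k$. By (S3), Lemma 4.6 and induction on $k$, the models of $\theta$ are the well-formed words in which all rows of positive index are faithful. In such a word all $n$-rows are complete. So the word has length at least $m_n$, and by (W3) its $(n+1)$-row lists an accepting computation of $Z$ on $x$ within $m_n$ squares.

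Conversely, suppose that there is such a computation. We show by induction on $k\le n$ that, for any $m_k$ labels, there is a complete $k$-row whose cells carry these labels and in which (W1), (W2) and faithfulness hold throughout. This is clear for $k=0$. For the step, obtain the cell of value $i$ from a complete row of the preceding index, labelled with the digits of $i$ and $i+1$. The last cell uses $*$ in place of the digits of $i+1$. Fill the rulers of the comparators with complete rows of lower index labelled $(0,*)$. One more step, with configurations in place of numbers, gives a model of $\theta$.

Each $\mathsf{Eq}_\nu$ consists of eight formulas $\mathsf{Eq}_\mu$ of the preceding level and $O(|\Lambda|)$ further symbols. By Lemma 4.3, $\theta$ can therefore be constructed in time $2^{O(n^2)}$.

Given a problem in TOWER, let $Z$ decide it in space $\mathrm{tow}(p(|x|))$ with $p$ elementary, and take $n=p(|x|)+|x|+1$. Then $x\mapsto\theta$ is an elementary reduction. For the second assertion, let $Z$ accept immediately and let $x$ be empty. ∎

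## 5. Eliminating Disjunction

In this section we translate positive interval formulas over $\Lambda$ into conjunctive formulas over the single atom $a$. A letter will be stored as the length of a stretch of unoccupied points.

### 5.1. Gap Words

Let $q=|\Lambda|$, $g=3q+2$ and $\Delta=[g,g+q]$. We identify $\Lambda$ with $[g+1,g+q]$ and write $\#$ for the remaining letter $g$.

A *block* of a stream is a maximal interval of occupied points. A *gap* is a maximal interval of unoccupied points within the support. The length of a block or gap is its number of points.

**Definition 5.1.** A stream is *admissible* if it is finite and nonempty, $a$ holds at all occupied points, all gaps have lengths in $\Delta$, and all blocks have length at most $2q+2$. Its *gap word* is the sequence of its gap lengths, a word in $\Delta^*$.

A nonempty window of an admissible stream is again admissible. A gap that is cut by the window falls outside the new support, so the gap word of the window is a factor of the original gap word.

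Let $\mathsf{gap}(i,j)=\Box(\boxplus_{[0,i]}\Box a\land\boxplus_{[0,j]}\Diamond a)$, and suppose that $a$ holds at all occupied points. The first conjunct fails somewhere in the support exactly if a gap and its two neighbours fit into $i+1$ consecutive points. The second fails somewhere in the support exactly if a gap has at least $j+1$ points. Hence
$$\mathsf{gap}(i,j)\text{ holds}\iff\text{all gap lengths lie in }[i,j].\tag{4}$$
With $\mathsf{emp}$ as in Example 2.1, define
$$\mathsf{adm}=\Box\boxplus_{[0,0]}\Box a\ \land\ \mathsf{gap}(g,g+q)\ \land\ \Box\boxplus_{[g+q+1,\,g+q+1]}\Diamond\,\mathsf{emp}\ \land\ \Diamond\boxplus_{[0,\infty]}\Box a.$$

**Lemma 5.2.** *Every $t$-model of $\mathsf{adm}$ is admissible and has a nonempty gap word. Every word in $\Delta^+$ is the gap word of a $t$-model of $\mathsf{adm}$.*

*Proof.* The first conjunct puts $a$ at all occupied points. By (4), the second puts the gap lengths in $\Delta$.

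The third says that the window of radius $g+q+1$ around each point of the support contains a gap together with both its neighbours. A block with at least $2q+3$ points has a point with $q+1$ points of the block on either side. All other blocks are at distance at least $g+q+2$ from that point, which violates the third conjunct. So blocks have length at most $2q+2$.

The fourth conjunct makes the stream nonempty and leaves only finitely many gaps. The stream is therefore finite, and by the third conjunct it has a gap.

Conversely, given a word in $\Delta^+$, take a stream with this gap word whose blocks are single points carrying $a$. It satisfies all four conjuncts. ∎

### 5.2. Definable Languages

**Definition 5.3.** A language $L\subseteq\Delta^*$ is *definable* if $\varepsilon\in L$ and there is a conjunctive formula $\varphi$ over $a$ with the following property. For every admissible $\mathbf I$ and every $t$, we have $\mathbf I,t\models\varphi$ if, and only if, the gap word of $\mathbf I$ is in $L$.

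The languages $\{\varepsilon\}$, $\Delta^*$ and $c^*$, for $c\in\Delta$, are defined by $\Box a$, $\Diamond a$ and $\mathsf{gap}(c,c)$, respectively. The language $\Delta^{\le1}$ of words of length at most one is defined by
$$\Diamond(\boxplus_{[\infty,0]}\Box a\land\boxplus_{[0,\infty]}\Box a).$$
Indeed, if there is no gap, any point of the support is a witness, and if there is one gap, any point of that gap is a witness. If there are two gaps, then for every point one of the two windows contains a gap with both its neighbours.

Let $u^-$ be the last letter of a word $u$ and $v^+$ the first letter of a word $v$, with $\varepsilon^-=\varepsilon^+=\varepsilon$.

**Lemma 5.4.** *Assign definable languages to some of the seven expressions*
$$u,\quad v,\quad u^-,\quad v^+,\quad uv^+,\quad u^-v,\quad u^-v^+.$$
*Then the set of words that have a factorization $uv$ in which each of these expressions belongs to its language is definable.*

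*Proof.* An occupied point $s$ of an admissible stream splits the gap word into the gaps $u$ before $s$ and the gaps $v$ after $s$. Every factorization arises in this way.

On either side of $s$, the next block, if there is one, is at distance at most $(2q+1)+(g+q)+1=2g$. The block after that is at distance at least $2g+2$. So the seven expressions are the gap words of the windows at $s$ with the parameters
$$[\infty,0],\quad[0,\infty],\quad[2g,0],\quad[0,2g],\quad[\infty,2g],\quad[2g,\infty],\quad[2g,2g].$$
The formula $\Diamond(a\land\bigwedge_i\boxplus_{[\ell_i,r_i]}\varphi_i)$, with the appropriate windows and defining formulas, therefore describes the set. The set contains $\varepsilon$ because all the assigned languages do. ∎

Let $\mathrm{Pre}(L)$ (resp., $\mathrm{Suf}(L)$) be the set of words all of whose prefixes (resp., suffixes) are in $L$. For nonempty $S\subseteq\Delta$, let $\mathrm{Beg}(S)=\{\varepsilon\}\cup S\Delta^*$ and $\mathrm{End}(S)=\{\varepsilon\}\cup\Delta^*S$.

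**Lemma 5.5.** *Definable languages are closed under intersection, concatenation, union, $\mathrm{Pre}$ and $\mathrm{Suf}$. They include $\mathrm{Beg}(S)$ and $\mathrm{End}(S)$.*

*Proof.* Intersection is conjunction, and concatenation is a special case of Lemma 5.4.

For the union of $L$ and $L'$, apply Lemma 5.4 with
$$u\in L,\qquad v\in L',\qquad u^-v^+\in\Delta^{\le1}.$$
The last condition says that $u$ or $v$ is empty. Since both languages contain $\varepsilon$, the result is $L\cup L'$.

If $\varphi$ defines $L$, then $\Box\boxplus_{[\infty,0]}\varphi$ defines $\mathrm{Pre}(L)$. This is because the windows in question are nonempty and their gap words are exactly the prefixes. Symmetrically, $\Box\boxplus_{[0,\infty]}\varphi$ defines $\mathrm{Suf}(L)$.

Finally, Lemma 5.4 with $u\in\{\varepsilon\}$ and $v^+\in\bigcup_{c\in S}c^*$ gives $\mathrm{Beg}(S)$. The case of $\mathrm{End}(S)$ is symmetric. ∎

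### 5.3. The Translation

We encode a word over $\Lambda$ by $h(c_1\ldots c_m)=\#c_1\#c_2\ldots\#c_m$.

**Theorem 5.6.** *From $\Lambda$ and a positive interval formula $\theta$, one can compute in polynomial time a conjunctive formula $\varphi_\theta$ over $a$ that defines $\{\varepsilon\}\cup\{h(w)\mid w\models\theta\}$.*

*Proof.* We construct definable languages $L_\theta$ such that, for all $w\in\Lambda^+$, we have $h(w)\in L_\theta$ if, and only if, $w\models\theta$. Let
$$L_c=\#^*c^*,\quad L_{\mathsf{true}}=\Delta^*,\quad L_{\mathsf{step}}=(\Delta^{\le1})^4,\quad L_{\theta\land\eta}=L_\theta\cap L_\eta,\quad L_{\theta\lor\eta}=L_\theta\cup L_\eta.$$
These choices are immediate from the definition of $h$.

A nonempty prefix of $h(w)$ either encodes a prefix of $w$ or ends in $\#$. A nonempty suffix either encodes a suffix of $w$ or begins in $\Lambda$. We may therefore take
$$L_{[B]\theta}=\mathrm{Pre}\big(L_\theta\cup\mathrm{End}(\{\#\})\big),\qquad L_{[E]\theta}=\mathrm{Suf}\big(L_\theta\cup\mathrm{Beg}(\Lambda)\big).$$

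For $L_{\theta;\eta}$, apply Lemma 5.4 with
$$u^-\in\#^*,\qquad v^+\in\mathrm{Beg}(\Lambda),\qquad uv^+\in L_\theta,\qquad u^-v\in L_\eta.$$
Let $uv=h(c_1\ldots c_m)$ with $m\geq1$. This word begins with $\#$ and ends in $\Lambda$, so the first two conditions exclude $u=\varepsilon$ and $v=\varepsilon$. They hold exactly if the cut separates some $c_i$ from the $\#$ before it. In that case $uv^+=h(c_1\ldots c_i)$ and $u^-v=h(c_i\ldots c_m)$, as the chop requires.

It remains to define the set of codes. A word lies in $\Delta^{\le1}\mathrm{Beg}(S)$ exactly if it has length at most one or one of its first two letters is in $S$. Hence
$$h(\Lambda^*)=\mathrm{Beg}(\{\#\})\cap\mathrm{End}(\Lambda)\cap\mathrm{Suf}\big(\Delta^{\le1}\mathrm{Beg}(\{\#\})\cap\Delta^{\le1}\mathrm{Beg}(\Lambda)\big).$$
Let $\varphi_\theta$ define $h(\Lambda^*)\cap L_\theta$. Each inductive step uses the formulas for the immediate subformulas once and adds $O(q^2)$ symbols, so the construction takes polynomial time. ∎

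## 6. The Classification of Rule Heads

We first observe that disjunctive heads keep answer streams inside an interval that can be read off the input.

**Proposition 6.1.** *Let $\alpha$ be a $\{\lor\}$-formula and let $T\supseteq K(\alpha,t)$ be an interval. Then $\mathbf I,t\models\alpha$ implies $\mathbf I|T,t\models\alpha$. Consequently, if all heads of a program are $\{\lor\}$-formulas, then its $t$-answer streams for $\mathbf D$ are supported within the hull of $N(\mathbf D)$ and the sets $K(\alpha,t)$ of its heads.*

*Proof.* We prove the implication by induction on subformulas, for all streams and all evaluation points in $T$. Atoms, $\land$ and $\lor$ are immediate. For $@_c$ we have $c\in T$. For $\Box$ we have $\operatorname{supp}(\mathbf I|T)\subseteq T\cap\operatorname{supp}\mathbf I$. Windows commute with restriction.

An answer stream satisfies the heads of all rules whose bodies it satisfies. So does its restriction to the stated hull, and this restriction contains $\mathbf D$. By minimality, the two streams coincide. ∎

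**Theorem 6.2 (Main Theorem).** *Let $t\geq1$ and $X\subseteq\{\lor,\Diamond,\neg,\to\}$. With unary numbers and arbitrary window parameters $\ell,r\in\mathbb N\cup\{\infty\}$, deciding $t$-consistency of $X$-formulas is*

1. *in P, if $X=\emptyset$;*
2. *NP-complete, if $X=\{\lor\}$;*
3. *TOWER-complete otherwise, already over one atom.*

*In the first two cases, every $t$-consistent $\alpha$ has a $t$-model supported within the hull of $K(\alpha,t)$. In the third case, for every $n\geq1$ there is a $t$-consistent $X$-formula of size $2^{O(n^2)}$ over one atom whose $t$-models are all finite and have at least $\mathrm{tow}(n)$ occupied points.*

*Proof.* The statement about small models is Proposition 6.1.

For $X=\emptyset$, compute the iterates for $\mathbf D=\emptyset$. By Lemma 3.3, they stay within the hull of $K(\alpha,t)$. By Theorem 3.4, $\alpha$ is consistent exactly if $\mathbf M^{k+2}$ is a model. By Remark 2, all of this takes polynomial time.

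For $X=\{\lor\}$, guess a model within the hull of $K(\alpha,t)$ and verify it by Remark 2. For hardness, take a propositional formula in conjunctive normal form, and replace each literal $x_i$ by $@_ia$ and each literal $\neg x_i$ by $@_i\mathsf{emp}$. A satisfying assignment gives the model that has $a$ exactly at the indices of the true variables. Conversely, a model $\mathbf I$ gives the satisfying assignment in which $x_i$ is true exactly if $a\in I_i$.

Next, let $\Diamond\in X$. By Lemma 5.2 and Theorem 5.6, the formula $\mathsf{adm}\land\varphi_\theta$ is $t$-consistent exactly if $\theta$ is satisfiable. Each of its $t$-models is finite and has a gap word $h(w)$ with $w\models\theta$, so it has more than $|w|$ occupied points. Theorem 4.7 now gives both TOWER-hardness and the formulas with long models.

If $X$ contains $\neg$, replace $\Diamond\beta$ by $\neg\Box\neg\beta$. If $X$ contains $\to$, do the same and then replace $\neg\beta$ by $\beta\to\boxplus_{[0,0]}(@_1a\land @_2a)$. These replacements preserve meaning and increase the size by a constant factor.

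For membership in TOWER, the clauses of Section 2.2 translate a formula into a first-order sentence of polynomial size over the ordered time points, with one unary predicate for each atom. Membership in the current window is the conjunction of the constraints of the enclosing window operators. Satisfiability of such sentences, even with quantifiers over sets, is decided by the automata construction of Büchi (1962). That construction costs a bounded number of exponentials for each connective or quantifier, so the problem is in TOWER. ∎

Antić (2020) assumes that every rule head is consistent. This assumption does not remove the difficulty.

**Corollary 6.3.** *Let $\mathbf D=\emptyset$, and consider facts whose heads are $t$-consistent conjunctive formulas over one atom, with windows as in Theorem 6.2.*

1. *Deciding whether a program of two such facts has a $t$-answer stream is TOWER-complete.*
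2. *For every $n\geq1$, some such fact of size $2^{O(n^2)}$ has a $t$-answer stream, and all its $t$-answer streams have at least $\mathrm{tow}(n)$ occupied points.*

*Proof.* Take the two facts $\mathsf{adm}$ and $\varphi_\theta$. The first is consistent by Lemma 5.2. The second has the model $\{a\}_t$, whose gap word is $\varepsilon$. All common models are finite, so there is a minimal one exactly if $\theta$ is satisfiable. This gives hardness. Minimality can be expressed with quantifiers over sets, so membership follows as in Theorem 6.2.

For the second assertion, take the formula with long models from Theorem 6.2. It has a finite model, and hence a minimal one. ∎

## 7. Conclusion

We have determined the price of each connective that Antić (2020) excludes from rule heads. Normal heads have least models whenever they are consistent, although reaching them can take $k+2$ applications of the partial model operator instead of two. Disjunction keeps answer streams within the interval spanned by the input. Each of $\Diamond$, $\neg$ and $\to$ lets a single fact force a non-elementarily long support. Since this last bound concerns all models, it applies to every semantics that assigns a model to each consistent fact, whatever fixed point operator is used.

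Our construction nests windows that are unbounded in opposite directions, and we have not classified the fragment in which $\ell\le r$ is enforced. We also leave open whether conjunctive formulas of size polynomial in $n$ can force length $\mathrm{tow}(n)$, and what the exact complexity of disjunctive heads is when numbers are written in binary.
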